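# An Adaptive Observer for Noisy Discrete-Time LTI Systems under Minimal Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive observers based on initial excitation (IE) learn the state and parameters of a plant from a finite burst of data, but their exact convergence relies on exact measurements. This paper presents a recursive observer of fixed dimension for discrete-time linear time-invariant (LTI) systems in observer canonical form, with or without noise. Without noise, it is exact from the first instant at which the data determine the plant, for any input, bounded or not. With coloured noise of unknown bounded covariance, we assume a stable LTI loop and a probing signal independent of the noise. The parameter estimate then converges almost surely whenever the least eigenvalue $\lambda_t$ of the noise-free regressor Gramian diverges, however slowly, with error of order $\lambda_t^{-1/2}$ in probability. For a stable plant in open loop, with bounded input and measurement noise only, no excitation assumption is made. The observer recovers the noise-free output and explicit subspaces of linear functions of the state and parameters. In that setting, under white Gaussian noise, no estimator can enlarge these subspaces or improve the order of the rate.

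## I. Introduction

A model-based controller needs a state and a model, and often both must be inferred from a noisy input–output record. Adaptive observers perform this inference online [1]. The classical designs assume persistence of excitation (PE), which conflicts with regulation because the plant must be perturbed forever.

IE-based designs store the information in a finite interval and reuse it. Dey, Bandyopadhyay and Bhasin [2] developed such an observer for discrete-time multi-input multi-output LTI systems. Their main theorem gives exponential convergence of the state and parameter errors when the data are noise-free, the input is bounded and stabilizing, and an extended regressor is strongly initially exciting (SIE). They leave measurement noise to future work.

For noise-free regressions, excitation on an interval is equivalent to identifiability [3], and finite-time estimators are available [4]–[6]. Under noise, the guarantees in [3], [5], [6] are error bounds. Glushchenko and Lastochkin obtain an arbitrarily small residual error for stationary PE regressors in continuous time [7]. In [8] they obtain exact convergence with instrumental variables, provided that instrument–disturbance integrals stay bounded and a certain determinant is not square integrable. They leave open which signals meet both conditions.

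The identification literature also places conditions on the excitation. Instrumental variable analyses usually require an instrument–regressor correlation to have a nonsingular limit [9], [10]. Extended least squares is consistent under a positive real condition together with $\log\lambda_{\max}/\lambda_{\min}\to0$ [11]. Vanishing probing signals can be designed so as to preserve convergence [12]. The bare condition $\lambda_{\min}\to\infty$ suffices for deterministic, exactly known regressors [13]. That result does not apply to an observer, whose regressor contains noisy outputs and may hold far more noise energy than signal energy.

*Contributions:* We strengthen the theorem of [2] with one observer that is told neither the noise level nor the noise spectrum.

1. Without noise, boundedness and stability are removed, and the estimates are exact at the earliest possible time. Taken alone, this property is in the spirit of [4].
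2. With noise, in a stable LTI loop with noise-independent probing, $\lambda_t\to\infty$ gives almost sure parameter convergence and the rate $\lambda_t^{-1/2}$ in probability. No PE, stationarity, growth or positive real condition is used. If $\lambda_t$ stays bounded, an explicit part of the parameter is still recovered.
3. For a stable plant in open loop, with bounded input and no process noise, an explicit part of the state is recovered without any excitation assumption. It always includes the noise-free output.
4. For a stable plant in open loop with white Gaussian measurement noise, these parts cannot be enlarged and the order of the rate cannot be improved.

The two-layer architecture follows [2]. Two-stage least squares and the use of an external signal as an instrument are classical [9], and [14] uses such an instrument with non-causal impulse response models. The search through a dense sequence in Sec. IV-E is borrowed from universal adaptive control [15]. The analysis rests on two facts. A fixed two-sided window of instruments retains a fixed fraction of the excitation in every direction (Lemma 1). A computable summable weighting gives the noise finite energy while keeping every infinite excitation energy infinite (Lemmas 2–4).

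*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\Delta\|_S^2=\operatorname{tr}(\Delta^\top S\Delta)$ for $S\succeq0$. We write $(\cdot)^\dagger$ for the pseudoinverse, $\operatorname{spr}$ for the spectral radius and $\operatorname{col}$ for vertical stacking. The set $\mathbb I_a^b=\{a,\dots,b\}$ is empty if $b<a$. "Almost surely" is abbreviated a.s.

## II. Preliminaries

For a signal $\bar\phi_k\in\mathbb R^h$, $k\ge r$, let
$$\lambda_t=\lambda_{\min}\Big(\sum_{k=r}^t\bar\phi_k\bar\phi_k^\top\Big).$$

**Definition 1.** The signal is *IE by time $t$* if $\lambda_t>0$.

**Definition 2.** Its *finite-energy subspace* is
$$\mathcal F=\Big\{\xi\in\mathbb R^h:\ \sum_{k\ge r}(\xi^\top\bar\phi_k)^2<\infty\Big\}.$$
The orthogonal projector onto $\mathcal F^\perp$ is denoted by $\Pi$.

We have $\mathcal F=\{0\}$ if and only if $\lambda_t\to\infty$. Indeed, a unit vector in $\mathcal F$ bounds $\lambda_t$. Conversely, if $\lambda_t$ is bounded, any limit point of the associated unit eigenvectors lies in $\mathcal F$. By comparison, PE forces $\lambda_t$ to grow at least linearly.

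## III. Problem Formulation

Consider the plant of [2] with noise added:
$$x_{t+1}=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t+v_t. \tag{1}$$
Here $u_t\in\mathbb R^m$, $y_t\in\mathbb R^q$, $x_t\in\mathbb R^n$, $n=qr$, and
$$A=J+\mathcal AC,\qquad C=[I_q\ \ 0\ \cdots\ 0].$$
The matrix $J$ has $I_q$ on its block superdiagonal and zeros elsewhere. The matrices $\mathcal A=\operatorname{col}(A^{(1)},\dots,A^{(r)})$ and $B=\operatorname{col}(B^{(1)},\dots,B^{(r)})$, and the initial state, are unknown.

The input is
$$u_t=p_t+C_cx^c_t+D_cy_t,\qquad x^c_{t+1}=A_cx^c_t+B_cy_t, \tag{2}$$
where $p_t$ is a known probing signal and the controller has order $n_c\ge0$. The observer needs an integer $\nu\ge n+n_c$, but not the controller matrices. *Open loop* means $u=p$ and $n_c=0$. Without noise, every input sequence, however generated, is covered by taking $p=u$.

Let $h=r(q+m)$, $z_t=\operatorname{col}(y_t,u_t)$, and
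$$\phi_t=\operatorname{col}(z_{t-1},\dots,z_{t-r}),\qquad \Theta^\top=[A^{(1)}\ B^{(1)}\ \cdots\ A^{(r)}\ B^{(r)}].$$
Any $\Theta'\in\mathbb R^{h\times q}$ defines matrices $\mathcal A(\Theta')$, $A(\Theta')$, $B(\Theta')$ in the same way. Define the bilinear map
$$\mathcal X(\Theta',\phi_t)=\sum_{k=1}^rJ^{k-1}[\mathcal A(\Theta')\ \ B(\Theta')]\,z_{t-k}.$$
Since $J^r=0$, noise-free trajectories satisfy
$$x_t=\mathcal X(\Theta,\phi_t),\qquad y_t=\Theta^\top\phi_t,\qquad t\ge r. \tag{3}$$

For a given input, the noise-free map $x_0\mapsto(y_0,\dots,y_{r-1})$ is affine, and its linear part is block triangular with identity diagonal. It is therefore bijective. Together with $JC^\top=0$, this gives a converse to (3).

**(R)** A record satisfying $y_k=\Theta'^\top\phi_k+e_k$ for $k\ge r$ is generated by the plant $\Theta'$ from a unique initial state, with $v=0$, $d_{k-1}=C^\top e_k$ for $k\ge r$, and all earlier $d_k$ zero.

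Bars denote *nominal* signals, obtained from (1)–(2) with $d=v=0$ and the same $p$ and initial states. From now on, $\lambda_t$, $\mathcal F$ and $\Pi$ refer to the nominal regressor $\bar\phi_t$. We also define
$$\mathcal O=\{c\in\mathbb R^n:\ c^\top\mathcal X(\xi e^\top,\bar\phi_t)\to0\ \text{ for all }\xi\in\mathcal F,\ e\in\mathbb R^q\}. \tag{4}$$
This subspace contains the rows of $C$, because $C\mathcal X(\xi e^\top,\bar\phi_t)=e\,\xi^\top\bar\phi_t$. It equals $\mathbb R^n$ if $\lambda_t\to\infty$, and also if $\bar\phi_t\to0$. The observer uses none of these objects.

The results with noise need the following assumptions.

**Assumption 1.** The state matrix $A_{cl}$ of the loop (1)–(2) is Schur stable. The initial states and $p$ are deterministic.

**Assumption 2.** There is an unknown $\sigma\ge0$ such that, for all finitely supported deterministic sequences $(c_k)$,
$$\mathbb E\Big(\sum_kc_k^\top\operatorname{col}(d_k,v_k)\Big)^2\le\sigma^2\sum_k\|c_k\|^2.$$

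A random $p$ independent of the noise is handled by conditioning. Assumption 2 covers martingale differences of bounded variance, zero-mean stationary noise with bounded spectral density, and deterministic disturbances of finite energy.

## IV. The Adaptive Observer Design

### A. The First Layer of Filter

For $t\ge r$, split the indices into an interior and a boundary:
$$\mathcal I_t=\mathbb I_{r+\nu}^{t-\nu},\qquad \mathcal B_t=\mathbb I_r^t\setminus\mathcal I_t .$$
The boundary has at most $2\nu$ elements. Define the instrument
$$\zeta_k=\operatorname{col}(p_{k+\nu-1},\dots,p_{k-r-\nu})\in\mathbb R^D,\qquad D=m(r+2\nu),$$
and the filter variables
$$G_t=\sum_{k\in\mathcal I_t}\zeta_k\zeta_k^\top,\qquad [H_t\ \ H_t^y]=\sum_{k\in\mathcal I_t}\zeta_k[\phi_k^\top\ \ y_k^\top]. \tag{5}$$
Each step adds at most the term $k=t-\nu$. This term involves $p$ only up to time $t-1$, so the filter is causal.

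### B. Modification of the Linear Regression

Let $\Phi_t$ and $Y_t$ have rows $\phi_k^\top$ and $y_k^\top$, $k\in\mathbb I_r^t$. Let $P_t$ be the orthogonal projector onto
$$\mathcal Z_t=\{(s_k)_{k=r}^t:\ \text{for some }f\in\mathbb R^D,\ s_k=f^\top\zeta_k\text{ for all }k\in\mathcal I_t\}.$$
The boundary entries are unrestricted, and $\dim\mathcal Z_t\le D+2\nu$. We use the projected loss
$$L_t(\Theta')=\|P_t(Y_t-\Phi_t\Theta')\|_F^2 .$$
Its normal equations $M_t\Theta'=U_t$ have fixed size, with
$$[M_t\ \ U_t]=\Phi_t^\top P_t[\Phi_t\ \ Y_t]=H_t^\top G_t^\dagger[H_t\ \ H^y_t]+\sum_{k\in\mathcal B_t}\phi_k[\phi_k^\top\ \ y_k^\top]. \tag{6}$$

### C. The Second Layer of Filter

Put $K_t=(I+G_t)^{-1}$, with $K_{r-1}=I$, and define
$$a_t=\operatorname{tr}(K_{t-1}-K_t),\qquad [S_t\ \ R_t]=[S_{t-1}\ \ R_{t-1}]+a_t[M_t\ \ U_t], \tag{7}$$
where $S_{r-1}=0$ and $R_{r-1}=0$. Then $a_t\ge0$ and $\sum_ta_t\le D$. The equations $S_t\Theta'=R_t$ are the normal equations of
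$$Q_t(\Theta')=\sum_{\tau=r}^ta_\tau L_\tau(\Theta').$$

### D. Parameter Estimation Law

The two layers give a fast and a slow estimate,
$$\Theta^f_t=M_t^\dagger U_t,\qquad \Theta^s_t=S_t^\dagger R_t. \tag{8}$$
The first will supply the rate, and the second almost sure convergence. With $W_t=S_t(I+S_t)^{-1/2}$, they are combined by a convex projection:
$$\hat\Theta_t=\arg\min\{\|\Theta'-\Theta_t^f\|_F:\ \|\Theta'-\Theta^s_t\|_{W_t}\le1\}. \tag{9}$$

### E. State Estimation Law

The observer provides two state estimates. The dead-beat estimate is
$$\hat x_t=\mathcal X(\hat\Theta_t,\phi_t). \tag{10}$$
The associated initial-state estimate $\hat x_{0,t}$ is the initial state from which the model $\hat\Theta_t$ reproduces $y_0,\dots,y_{r-1}$.

The estimate (10) contains the last $r$ noisy outputs. The second estimate, intended for stable plants, avoids them by simulating a stable model. Poor excitation can leave $A(\hat\Theta_t)$ unstable, so this model is selected separately. Fix a dense sequence $(\Theta_{[j]})_{j\ge2}$ in $\mathbb R^{h\times q}$, and let
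$$T_{t,j}=(S_t+jI)^{-1}(R_t+j\Theta_{[j]}),\qquad T_t=T_{t,j_t}. \tag{11}$$
Starting from $j_r=2$ and $\check x_r=0$, update
$$\check x_{t+1}=A(T_t)\check x_t+B(T_t)u_t,\qquad
j_{t+1}=\begin{cases}j_t,&\operatorname{spr}A(T_t)\le1-1/j_t,\\ j_t+1,&\text{otherwise.}\end{cases} \tag{12}$$

**Algorithm 1.** At each $t\ge r$:

1. Measure $y_t$ and update (5).
2. Form (6) and update (7).
3. Compute $\hat\Theta_t$, $\hat x_t$ and $\hat x_{0,t}$ from (8)–(10).
4. Compute $T_t$, apply $u_t$, and update (12).

The memory consists of the matrices in (5) and (7), the first and the latest $O(r+\nu)$ samples, $\check x_t$ and $j_t$. Its dimension does not depend on $t$.

## V. Convergence Analysis

Write $\chi(w)=\det(I-wA_{cl})=\sum_{i=0}^\nu\chi_iw^i$, so that $\chi_0=1$. Let $\chi_{\min}$ and $\chi_{\max}$ be the extreme values of $|\chi|$ on the unit circle, and put $\kappa=\chi_{\min}/\chi_{\max}$. Under Assumption 1, $\kappa>0$.

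**Lemma 1.** For any loop (1)–(2), stable or not, and any $\xi\in\mathbb R^h$, there is $g\in\mathbb R^D$ such that $s_k=\xi^\top\bar\phi_k$ satisfies
$$\sum_{i=0}^\nu\chi_is_{k-i}=g^\top\zeta_k,\qquad k\ge r+\nu. \tag{13}$$
For all $t\ge r$,
$$\|P_t\bar\Phi_t\xi\|\ge\kappa\|\bar\Phi_t\xi\|,\qquad \|P_t\bar\Phi_t\xi\|^2\ge\frac{g^\top G_tg}{\chi_{\max}^2}. \tag{14}$$
Moreover, $P_t\bar\Phi_t\xi=0$ implies $\bar\Phi_t\xi=0$, even if $\kappa=0$.

*Proof.* By the Cayley–Hamilton theorem, $\sum_i\chi_i\bar z_{k-i}$ is a time-invariant linear function of $p_{k-\nu},\dots,p_k$ for $k\ge\nu$. Hence there are constant vectors $g_j$ with
$$\sum_{i=0}^\nu\chi_is_{k-i}=\sum_{j=1}^{r+\nu}g_j^\top p_{k-j},\qquad k\ge r+\nu.$$
Padding with zeros gives (13).

Fix $t$, put $s=\bar\Phi_t\xi$, and extend $s$ by zero outside $\mathbb I_r^t$. Let $X$ be the convolution matrix defined by $(Xs)_k=\sum_i\chi_is_{k-i}$, $k\in\mathbb I_r^{t+\nu}$. It is injective because $\chi_0=1$. By Parseval's identity, its singular values lie in $[\chi_{\min},\chi_{\max}]$.

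If $k\in\mathcal I_t$, then $k,\dots,k+\nu$ all lie in $\mathbb I_{r+\nu}^t$. Therefore
$$(X^\top Xs)_k=\sum_{i=0}^\nu\chi_i(Xs)_{k+i}=\sum_{i=0}^\nu\sum_{j=1}^{r+\nu}\chi_i\,g_j^\top p_{k+i-j}.$$
Since $-r-\nu\le i-j\le\nu-1$, the right side is $f^\top\zeta_k$ with $f$ independent of $k$. Thus $X^\top Xs\in\mathcal Z_t$, and
$$\|Xs\|^2=\langle X^\top Xs,s\rangle=\langle X^\top Xs,P_ts\rangle\le\chi_{\max}\|Xs\|\,\|P_ts\|.$$
So $\|P_ts\|\ge\|Xs\|/\chi_{\max}$. The remaining claims follow from $\|Xs\|\ge\chi_{\min}\|s\|$, from $\|Xs\|^2\ge\sum_{k\in\mathcal I_t}(g^\top\zeta_k)^2$, and from the injectivity of $X$. ∎

**Lemma 2.** If $g\in\mathbb R^D$ and $E_t=g^\top G_tg\to\infty$, then $\sum_ta_tE_t=\infty$.

*Proof.* The matrices $K_t$ decrease to some $K_\infty\succeq0$. From $K_\infty\preceq K_t$ we get $K_\infty^{1/2}K_t^{-1}K_\infty^{1/2}\preceq I$. If $g=K_\infty b$ for some $b$, then
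$$\|g\|^2+E_t=g^\top K_t^{-1}g\le b^\top K_\infty b,$$
contrary to the hypothesis. So $g$ is not in the range of $K_\infty$, and some unit vector $e\in\ker K_\infty$ has $e^\top g\ne0$. By the Cauchy–Schwarz inequality,
$$\sum_{\tau>t}a_\tau=\operatorname{tr}(K_t-K_\infty)\ge e^\top K_te\ge\frac{(e^\top g)^2}{\|g\|^2+E_t}.$$
As $E_t$ is nondecreasing,
$$\sum_{\tau>t}a_\tau E_\tau\ge\frac{(e^\top g)^2E_t}{\|g\|^2+E_t}\longrightarrow(e^\top g)^2>0.$$
The tails of the series do not vanish, so it diverges. ∎

To measure the noise that survives the projection, define
$$V_t=[\Phi_t-\bar\Phi_t\ \ \ Y_t-\bar Y_t],\qquad N_t=\|P_tV_t\|_F,\qquad \Xi=\sum_{t\ge r}a_tN_t^2.$$
Let $\gamma$ be the $H_\infty$ norm of the loop from $(d,v)$ to $z$. Put $c_0=(h+q)(D+2\nu)\gamma^2$ and $\beta=(1+\|\Theta\|^2)^{1/2}$.

**Lemma 3.** Under Assumptions 1 and 2, $\mathbb EN_t^2\le c_0\sigma^2$ and $\mathbb E\,\Xi\le Dc_0\sigma^2$. In particular, $\Xi<\infty$ a.s. Moreover,
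$$L_t(\Theta)\le\beta^2N_t^2,\qquad \|\Theta_t^s-\Theta\|_{S_t}^2\le Q_t(\Theta)\le\beta^2\Xi. \tag{15}$$

*Proof.* Each of the $h+q$ columns of $V_t$ is a shifted component of $z-\bar z$, the zero-state response of the loop to the noise. Its inner product with a deterministic unit vector is a finite linear combination of noise samples, with coefficient norm at most $\gamma$. The second moment of this inner product is thus at most $\gamma^2\sigma^2$.

Summing over the columns and over an orthonormal basis of the deterministic space $\mathcal Z_t$ bounds $\mathbb EN_t^2$. The bound on $\mathbb E\,\Xi$ follows because the $a_t$ are deterministic with sum at most $D$.

Since $\bar Y_t=\bar\Phi_t\Theta$, we have $Y_t-\Phi_t\Theta=V_t\operatorname{col}(-\Theta,I)$. This bounds $L_t(\Theta)$ and $Q_t(\Theta)$. Finally, $\Theta_t^s$ minimizes $Q_t$, so $Q_t(\Theta)=Q_t(\Theta^s_t)+\|\Theta-\Theta^s_t\|_{S_t}^2$. ∎

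**Lemma 4.** Let Assumption 1 hold, and fix a sample path with $\Xi<\infty$. If vectors $\Delta_t\in\mathbb R^h$ satisfy $\sup_t\|\Delta_t\|_{W_t}<\infty$, then $\Pi\Delta_t\to0$. In particular, this holds if $\sup_t\|\Delta_t\|_{S_t}<\infty$.

*Proof. Step 1: a fixed $\xi$ with $\sup_t\|\xi\|_{S_t}<\infty$ lies in $\mathcal F$.* We have
$$\sum_ta_t\|P_t\bar\Phi_t\xi\|^2\le2\sup_t\|\xi\|_{S_t}^2+2\Xi\|\xi\|^2<\infty.$$
By (14) and Lemma 2, $g^\top G_tg$ is bounded. The right side of (13) is therefore square summable. The recursion (13) is stable, so $(s_k)$ is square summable as well.

*Step 2: the claim holds if $\|\Delta_t\|_{S_t}\le c$ for all $t$.* The kernels of $S_t$ decrease, so they equal a fixed subspace for $t\ge t_0$. By Step 1, this subspace lies in $\mathcal F$. For $t\ge t_0$, we may thus remove the component of $\Delta_t$ in it without changing $\Pi\Delta_t$ or $\|\Delta_t\|_{S_t}$. Then $S_t\succeq S_{t_0}$ shows that $\Delta_t$ is bounded. Every limit point $\Delta$ satisfies $\|\Delta\|_{S_\tau}\le c$ for all $\tau$, and so lies in $\mathcal F$. Hence $\Pi\Delta_t\to0$.

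*Step 3: the general case.* Suppose $\|\Delta_t\|_{W_t}\le c$, and fix $\theta>0$. Write $\Delta_t=\Delta_t^-+\Delta_t^+$, where the two parts belong to the spectral subspaces of $S_t$ for eigenvalues at most $\theta$ and above $\theta$, respectively. Since $s\mapsto s/\sqrt{1+s}$ is increasing,
$$\|\Delta_t^-\|_{S_t}^2\le c^2\sqrt{1+\theta},\qquad \|\Delta_t^+\|^2\le c^2\sqrt{1+\theta}/\theta.$$
Step 2 applies to $\Delta_t^-$. Thus $\limsup_t\|\Pi\Delta_t\|^2\le c^2\sqrt{1+\theta}/\theta$. Let $\theta\to\infty$. ∎

The last lemma describes plants that differ from the true one along $\mathcal F$.

**Lemma 5.** Let $A(\Theta')$ be Schur stable, and let $\gamma'$ be the $H_\infty$ norm of $(I-\sum_iA'^{(i)}w^i)^{-1}$, where $A'^{(i)}$ are the blocks of $\mathcal A(\Theta')$. Drive the noise-free plant $\Theta'$ by $\bar u$, from the initial state for which $y'_k=\bar y_k$ for $k<r$. Then
$$\sum_{k\le t}\|y'_k-\bar y_k\|^2\le\gamma'^2\|\bar\Phi_t(\Theta'-\Theta)\|_F^2. \tag{16}$$
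If $\Pi(\Theta'-\Theta)=0$, then $y'-\bar y$ is square summable and
$$x'_t-\bar x_t-\mathcal X(\Theta'-\Theta,\bar\phi_t)\to0. \tag{17}$$

*Proof.* The difference $\delta_k=y'_k-\bar y_k$ vanishes for $k<r$. By (3), for $k\ge r$ it obeys
$$\delta_k=\sum_{i=1}^rA'^{(i)}\delta_{k-i}+(\Theta'-\Theta)^\top\bar\phi_k.$$
This gives (16). If the columns of $\Theta'-\Theta$ lie in $\mathcal F$, the right side of (16) is bounded, and so $\phi'_t-\bar\phi_t\to0$. By (3) and bilinearity, the left side of (17) equals $\mathcal X(\Theta',\phi'_t-\bar\phi_t)$. ∎

These lemmas yield the main theorem.

**Theorem 1.** Apply Algorithm 1 to (1)–(2).

**(a)** Let $d=v=0$. No stability or boundedness is assumed. At every $t$ with $\lambda_t>0$,
$$\hat\Theta_t=\Theta,\qquad \hat x_t=x_t,\qquad \hat x_{0,t}=x_0.$$

In (b)–(d), let Assumptions 1 and 2 hold.

**(b)** For every probing signal, $\Pi(\hat\Theta_t-\Theta)\to0$ a.s. In particular, $\hat\Theta_t\to\Theta$ a.s. if $\lambda_t\to\infty$.

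**(c)** Put $c_1=4\beta^2c_0/\kappa^2$, which depends only on the plant, the controller and $\nu$. For $\lambda_t>0$ and $\varepsilon\in(0,1]$,
$$\mathbb P\big(\|\hat\Theta_t-\Theta\|_F>\varepsilon\big)\le\frac{c_1\sigma^2}{\varepsilon^2\lambda_t}+\eta_t, \tag{18}$$
where $\eta_t\le c_1D\sigma^2$ does not depend on $\varepsilon$. If $\lambda_t\to\infty$, then $\eta_t\to0$, so $\sqrt{\lambda_t}\,\|\hat\Theta_t-\Theta\|_F$ is bounded in probability. The estimate $\Theta^f_t$ satisfies (18) without the term $\eta_t$.

**(d)** Suppose also that $A$ is Schur stable, that $d=0$, and that either the loop is open or $\lambda_t\to\infty$. Then, a.s. on the event that $u$ is bounded,
$$c^\top(\check x_t-x_t)\to0\qquad\text{for all }c\in\mathcal O.$$
In particular, on that event $C\check x_t-Cx_t\to0$, and $\check x_t-x_t\to0$ if $\lambda_t\to\infty$ or $p_t\to0$.

*Proof.* (a) By Lemma 1, $P_t\Phi_t$ has full column rank. Since $Y_t=\Phi_t\Theta$, we get $\Theta_t^f=\Theta$. Also $Q_t(\Theta)=0$, so $S_t(\Theta-\Theta_t^s)=0$ and $\Theta$ is feasible in (9). Hence $\hat\Theta_t=\Theta$. The other two equalities follow from (3) and (R).

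(b) By (9), (15) and $W_t\preceq S_t$,
$$\|\hat\Theta_t-\Theta\|_{W_t}\le1+\beta\sqrt\Xi.$$
Apply Lemma 4 to each column.

(c) Suppose $N_t\le\varepsilon\kappa\sqrt{\lambda_t}/(2\beta)$. By (14), the least singular value of $P_t\Phi_t$ is at least $\kappa\sqrt{\lambda_t}-N_t\ge\kappa\sqrt{\lambda_t}/2$. Therefore
$$\|\Theta_t^f-\Theta\|_F=\|(P_t\Phi_t)^\dagger P_t(Y_t-\Phi_t\Theta)\|_F\le\frac{2\beta N_t}{\kappa\sqrt{\lambda_t}}\le\varepsilon.$$
Markov's inequality and Lemma 3 give the claim for $\Theta_t^f$.

Let $\mu_t=\lambda_{\min}(S_t)$. Since $W_t\preceq S_t/\sqrt{1+\mu_t}$, (15) shows that $\Theta$ is feasible in (9) whenever $\beta^2\Xi\le\sqrt{1+\mu_t}$. In that case the projection cannot increase the distance to $\Theta$. Thus (18) holds with
$$\eta_t=\mathbb P\big(\beta^2\Xi>\sqrt{1+\mu_t}\big)\le\beta^2\,\mathbb E\,\Xi\le c_1D\sigma^2.$$

If $\lambda_t\to\infty$, then $\Pi=I$. On a path with $\Xi<\infty$, the nondecreasing sequence $\mu_t$ must diverge, since otherwise the associated unit eigenvectors would tend to zero by Lemma 4. Hence $\eta_t\to0$.

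(d) Fix a path with $\Xi<\infty$ and $u$ bounded.

*The search stops.* The matrix $T_{t,j}$ minimizes
$$F_{t,j}(\Theta')=Q_t(\Theta')+j\|\Theta'-\Theta_{[j]}\|_F^2.$$
Comparison with $\Theta$ gives
$$F_{t,j}(T_{t,j})\le\beta^2\Xi+j\|\Theta-\Theta_{[j]}\|_F^2. \tag{19}$$
Consequently, for all $t$,
$$\|T_{t,j}-\Theta\|_F\le2\|\Theta-\Theta_{[j]}\|_F+\beta\sqrt{\Xi/j}.$$
By density, the right side tends to zero along some sequence $j\to\infty$. Since $\operatorname{spr}A<1$ and the spectral radius is continuous, some index $j^*$ passes the test in (12) at every $t$. The index $j_t$ moves in unit steps and so never exceeds $j^*$. It is eventually a constant $j$, and from then on the test is always passed.

*The model converges.* The minima $f_t=F_{t,j}(T_{t,j})$ are nondecreasing, and they are bounded by (19). For $t\ge\tau$,
$$f_t\ge F_{\tau,j}(T_{t,j})\ge f_\tau+j\|T_{t,j}-T_{\tau,j}\|_F^2.$$
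So $T_t$ converges to some $\Theta'$ with $\operatorname{spr}A(\Theta')\le1-1/j$. Furthermore,
$$\|T_{t,j}-\Theta\|_{S_t}\le Q_t(T_{t,j})^{1/2}+Q_t(\Theta)^{1/2},$$
which is bounded. Lemma 4 gives $\Pi(\Theta'-\Theta)=0$.

*The state estimate converges.* Let $x'$ be any noise-free trajectory of the plant $\Theta'$ with input $u$. It is bounded, and
$$\check x_{t+1}-x'_{t+1}=A(T_t)(\check x_t-x'_t)+\big(A(T_t)-A(\Theta')\big)x'_t+\big(B(T_t)-B(\Theta')\big)u_t.$$
The last two terms tend to zero. In a norm for which $A(\Theta')$ is a strict contraction, the matrices $A(T_t)$ are eventually uniform strict contractions. Hence $\check x_t-x'_t\to0$.

If $\lambda_t\to\infty$, then $\Theta'=\Theta$ and we take $x'=x$. In open loop, $u=\bar u$ and $x=\bar x$, and we take $x'$ from Lemma 5. The matrix $\Theta'-\Theta$ is a sum of terms $\xi e^\top$ with $\xi\in\mathcal F$, so (4) and (17) give $c^\top(x'_t-x_t)\to0$ for $c\in\mathcal O$. Finally, $p_t\to0$ implies $\bar\phi_t\to0$, and then $\mathcal O=\mathbb R^n$. ∎

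**Remark 1 (comparison with [2]).** The hypotheses of [2] imply $\lambda_t>0$ for all $t\ge t_{SIE}-1$. In [2], the data satisfy $y_k=w_k\psi$, where $\psi$ encodes $(A,B,x_0)$ and $w_k$ is computed from the data. The rows of the extended regressor at time $k$ are combinations of the rows of $w_0,\dots,w_k$. Thus SIE implies that only one $\psi$ fits the data up to $t_{SIE}-1$. If $\lambda_t$ were zero at that time, Theorem 2(a) below would supply a second one. Theorem 1(a) therefore replaces the exponential convergence in [2] by exactness, reached before the switching time of [2].

**Remark 2.** For an unstable plant, or with process noise, we do not claim that the state error vanishes. In all cases,
$$\|\hat x_t-\mathcal X(\Theta,\phi_t)\|\le\sqrt r\,\|\hat\Theta_t-\Theta\|_F\,\|\phi_t\|,$$
where $\mathcal X(\Theta,\phi_t)$ is the dead-beat observer that knows the true parameters.

We next show that the conclusions of Theorem 1 are sharp. The competing estimators may store all past data and may know $\sigma$.

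**Theorem 2.**

**(a)** If $d=v=0$ and $\lambda_t=0$, then a plant $\Theta'\ne\Theta$ generates the same data up to time $t$.

In (b) and (c), the loop is open, $p$ is deterministic, $A$ is Schur stable, $d=0$, and the $v_t$ are independent $N(0,\sigma^2I)$ with $\sigma>0$.

**(b)** Let $\Lambda\in\mathbb R^{h\times q}$ satisfy $\Pi\Lambda\ne\Lambda$. There are stable plants $\Theta'$ arbitrarily close to $\Theta$, with suitable initial states, such that no estimator of $\operatorname{tr}(\Lambda^\top\Theta)$ has error tending to zero in probability under both plants. The same holds for estimators of $c^\top x_t$ when $c\notin\mathcal O$.

**(c)** There are $\varepsilon_0,\gamma_0>0$, depending only on $\Theta$, with the following property. Let $\lambda_t>0$ and $\varepsilon=\min\{\varepsilon_0,\sigma/(\gamma_0\sqrt{\lambda_t})\}$. There is a stable plant $\Theta'$, with a suitable initial state and $\|\Theta'-\Theta\|_F=\varepsilon$, such that every parameter estimator at time $t$ has error at least $\varepsilon/2$ with probability at least $1/4$ under one of the two plants.

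*Proof.* Throughout, take $\Theta'=\Theta+\varepsilon\xi e^\top$ with unit vectors $\xi$ and $e$.

(a) Choose $\xi\in\ker\Phi_t$ and use (R).

For (b) and (c), choose $\varepsilon_0$ and $\gamma_0$ so that $\varepsilon\le\varepsilon_0$ makes $A(\Theta')$ Schur stable with $\gamma'\le\gamma_0$. Use the initial state of Lemma 5.

(b) Choose $\xi\in\mathcal F$ and $e$ with $\xi^\top\Lambda e\ne0$, or, for the state, with $c^\top\mathcal X(\xi e^\top,\bar\phi_t)\not\to0$. By Lemma 5, the two output means differ by a square summable sequence. Shifting an i.i.d. nondegenerate Gaussian sequence by such a sequence gives a mutually absolutely continuous law [16]. Convergence in probability thus means the same under the two plants.

If an estimator succeeded under both, the difference of its two deterministic targets would tend to zero. For the parameter, this difference is $\varepsilon\,\xi^\top\Lambda e\ne0$. For the state, it is $c^\top(x'_t-\bar x_t)$, which does not tend to zero by (17).

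(c) We use the two-point method [17, Ch. 2]. Choose $\xi$ with $\|\bar\Phi_t\xi\|^2=\lambda_t$. By (16), the Kullback–Leibler divergence between the two laws of $(y_0,\dots,y_t)$ is at most $\gamma_0^2\varepsilon^2\lambda_t/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The open balls of radius $\varepsilon/2$ about $\Theta$ and $\Theta'$ are disjoint, so the two error probabilities sum to at least $1/2$. ∎

In (c), the two plants are comparably excited, since (16) gives $|\sqrt{\lambda'_t}-\sqrt{\lambda_t}|\le\sigma\sqrt r$.

**Remark 3.** Theorem 1(b) is also sharp in closed loop, over the noise class of Assumption 2. Take $\xi\in\mathcal F$ and $\Theta'=\Theta+\varepsilon\xi e^\top$. By (R), the nominal data are also generated by $\Theta'$ with the finite-energy disturbance $d_{k-1}=-\varepsilon C^\top e\,\xi^\top\bar\phi_k$, $k\ge r$. For small $\varepsilon$, this loop satisfies both assumptions, and no estimator can distinguish the two cases.

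## VI. Illustrative Example

We apply the theorems analytically to the plant simulated in [2], in open loop and with white Gaussian measurement noise:
$$A=\begin{bmatrix}0.4&1&0\\0.5&0&1\\-0.1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0.1&-0.2\\0.2&0.1\\0.3&0\end{bmatrix},\qquad \nu=3.$$
Its characteristic polynomial alternates in sign at $-1,-\tfrac12,\tfrac12,1$, so $A$ is Schur stable.

The map $\xi\mapsto g$ constructed in Lemma 1 is injective. Indeed, the cubic $\chi(w)=1-0.4w-0.5w^2+0.1w^3$ is coprime with the second numerator $0.1w(w-2)$. Hence $g=0$ forces $\chi$ to divide the polynomial of degree at most two formed by the output entries of $\xi$. These entries vanish, and then so do the input entries.

Let the input be the constant $(1,0)^\top$, plus pulses $(\alpha_j,0)^\top$ at $t=14j$ and $(0,\alpha_j)^\top$ at $t=14j+7$, for $j\ge2$. Let $g_0$ be the contribution of the constant to (13). Over period $j$, the right side of (13) equals $g_0$ twice. Its other twelve values are $g_0+\alpha_j\tilde g$, where $\tilde g$ runs over the entries of $g_1,\dots,g_6$. Its energy over that period is at least $\alpha_j^2\|g\|^2/7$, and equals $\alpha_j^2\|g\|^2$ when $g_0=0$.

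- If $\alpha_j^2=1/(j\ln j)$, then $\lambda_t$ has order $\ln\ln t$, while the largest eigenvalue has order $t$. PE fails, and $\log\lambda_{\max}/\lambda_{\min}\to\infty$ for the nominal Gramian. Nevertheless $\hat\Theta_t\to\Theta$ and $\check x_t-x_t\to0$ a.s.
- If $\alpha_j=1/j$, then IE holds, but $\mathcal F$ is the hyperplane $\{g_0=0\}$. The full parameter cannot be recovered under noise, in the sense of Theorem 2(b). The observer recovers the one identifiable parameter combination and the noise-free output.
- If $\alpha_j=1/j$ and the constant is removed, then $\mathcal F=\mathbb R^9$ and $\mathcal O=\mathbb R^3$. No parameter combination is identifiable under noise, yet $\check x_t-x_t\to0$ a.s.

## VII. Conclusion

The observer presented here is exact under IE when the data are noise-free. In a noisy stable LTI loop with noise-independent probing, it recovers the parameter modulo the directions of finite excitation energy. For stable plants in open loop with bounded input and white Gaussian measurement noise only, it recovers every linear function of the state or parameter that can be recovered throughout a neighbourhood of the plant. When the excitation diverges, its parameter rate in that setting has the optimal order.

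The constant $c_1$ is not claimed to be optimal. The search in (12) stops almost surely for stable plants, but we give no bound on its length, and the analysis assumes exact arithmetic. Numerical implementation, time-varying plants and noisy loops with nonlinear or adaptive feedback remain to be studied.
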